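# Distinguishing Rapidly Mixing Antiferromagnets with Hidden Nodes Is SZK-Complete Beyond the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Mossel and Vadhan proved that Markov random fields with hidden nodes are hard to tell apart. They also raised the objection that hard instances might never be produced by a natural process. We study their problems for standard spin systems whose own Glauber dynamics reaches equilibrium in polynomial time.

Fix $\Delta\ge3$ and an antiferromagnetic two-spin system with rational parameters that has more than one Gibbs measure on the $\Delta$-regular tree. An example is the hard-core model with $\lambda>\lambda_c(\Delta)$. For rapidly mixing instances of maximum degree $\Delta$ we prove the following.

- Deciding whether the observed distributions of two models are close or far is complete for statistical zero knowledge (SZK).
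- Deciding which of two far-apart models produced a stream of samples is possible in randomized polynomial time if and only if auxiliary-input one-way functions do not exist.

Known algorithms solve both problems in the uniqueness regime. For uniformly random independent sets, the first problem therefore passes from BPP at degree 5 to SZK-complete at degree 6. Both theorems rest on a universality property: beyond the threshold, every efficiently samplable distribution can be read off a rapidly mixing instance, with inverse polynomial error.

## 1 Introduction

We ask how hard it is to distinguish two partially observed Markov random fields when both reach equilibrium quickly.

Fully observed Ising models of bounded degree can be reconstructed efficiently at every fixed temperature [1]. With hidden nodes the situation is different. Bogdanov, Mossel and Vadhan [2] showed that even choosing between two candidate models is NP-hard. They noted that a model of a real process should at least be efficiently samplable, and they proved hardness for samplable models under a cryptographic assumption.

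Their samplable models encode a pseudorandom generator in hard constraints. A computer can sample such a model by evaluating the generator, but the model's own single-site dynamics is frozen. A physical system has to sample itself by local updates. For such a system, efficiency means that the Glauber dynamics mixes rapidly.

There is reason to expect this stronger promise to help. For the hard-core model, inference is efficient below the tree uniqueness threshold [3] and NP-hard above it [4, 5]. The hard instances are built from gadgets that get stuck in one of two phases, and rapid mixing excludes them.

We show that the promise changes the complexity class but leaves the threshold where it is.

### 1.1 Definitions and Main Results

A *two-spin system* consists of a vertex weight $\lambda>0$ and an edge weight function

$$W(0,0)=b,\qquad W(0,1)=W(1,0)=1,\qquad W(1,1)=c .$$

On a graph $G$ it defines the Markov random field

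$$\mu_G(\sigma)\ \propto\ \prod_v\lambda^{\sigma_v}\prod_{(u,v)\in E(G)}W(\sigma_u,\sigma_v).$$

We consider *antiferromagnetic* systems: the hard-core model $b=1$, $c=0$, and the systems with $b,c>0$ and $bc<1$. The latter include the antiferromagnetic Ising model. The parameters are fixed rational numbers.

A system is *non-unique at $\Delta$* if it has more than one Gibbs measure on the infinite $\Delta$-regular tree. For the hard-core model this means

$$\lambda>\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}} .$$

We write $\mu_{G|V}$ for the marginal on a set $V$ of revealed vertices, and $\mathrm{sd}$ for statistical distance. A step of the *Glauber dynamics* resamples a random vertex given all the others. Its *mixing time* is the number of steps needed to come within distance $1/4$ of $\mu_G$ from every feasible start.

The following are the two problems of [2] with a mixing promise added.

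**Problem MixDIST**

INPUT: Graphs $G_0,G_1$ of maximum degree $\Delta$ on the same vertices, a set $V$, and a number $T$ in unary.

PROMISE: Both mixing times are at most $T$.

YES INSTANCES: $\mathrm{sd}(\mu_{G_0|V},\mu_{G_1|V})\le1/3$.

NO INSTANCES: $\mathrm{sd}(\mu_{G_0|V},\mu_{G_1|V})\ge2/3$.

**Problem MixSAMP**

INPUT: As above.

PROMISE: Both mixing times are at most $T$, and $\mathrm{sd}(\mu_{G_0|V},\mu_{G_1|V})\ge1/3$.

PROBLEM: Given an oracle for independent samples of $\mu_{G_i|V}$, output $i$ with probability greater than $2/3$.

An *auxiliary-input one-way function* [6] is a polynomial-time function $f(a,x)$, with $|x|=\mathrm{poly}(|a|)$, that has the following property. For every randomized polynomial-time algorithm and every polynomial $p$, there are infinitely many $a$ for which the algorithm, given $a$, inverts $f(a,\cdot)$ with probability less than $1/p(|a|)$. Such functions exist if ordinary one-way functions do, and also if $\mathrm{CZK}\ne\mathrm{BPP}$ [6].

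**Theorem 1.** *For every $\Delta\ge3$ and every antiferromagnetic system that is non-unique at $\Delta$, MixDIST is SZK-complete under deterministic many-one reductions.*

**Theorem 2.** *For every $\Delta\ge3$ and every antiferromagnetic system that is non-unique at $\Delta$, MixSAMP has a randomized polynomial-time algorithm if and only if auxiliary-input one-way functions do not exist.*

The hardness needs both non-uniqueness and hidden nodes. The next theorem follows from known algorithms; see Appendix A.

**Theorem 3.** *Both problems have randomized polynomial-time algorithms in each of these cases:*

1. *the system is up-to-$\Delta$ unique in the sense of [7];*
2. *the system is hard-core with $\lambda\le\lambda_c(\Delta)$;*
3. *all vertices are revealed.*

Since $\lambda_c(6)<1<\lambda_c(5)$, the transition for uniform independent sets lies between degrees 5 and 6.

The main step is Lemma 1, which turns any sampling circuit into a rapidly mixing model. Each output bit is stored redundantly in logarithmically many revealed vertices. The simulation has inverse polynomial error, which is enough for Theorem 1. An algorithm for MixSAMP can draw enough samples to see such an error. For Theorem 2 we suppress the error using exact graph symmetries.

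**Earlier work.** Without the mixing promise, estimating statistical distance is NP-hard beyond uniqueness; see Feng, Liu and Yang [8]. The lower bounds for identity testing in [9, 10] carry no mixing guarantee. Neither does the cryptographic lower bound of Moitra, Mossel and Sandon [11] for learning low-temperature models with hidden nodes. Risteski and Vuong [12] prove a computational transition for a different task, learning to sample from Ising models.

Sahai and Vadhan [13] showed that comparing two sampling circuits is SZK-complete. Bhatnagar, Bogdanov and Mossel [14] related SZK to convergence testing for rapidly mixing chains whose transitions are given by arbitrary circuits. Generators with bounded-degree dependencies are known under assumptions about random linear codes [15].

Spin models that simulate all others at equilibrium were found by De las Cuevas and Cubitt [16]. Reinhart, Engel and De les Coves [17] discuss how such simulations might affect mixing times. Our simulation guarantees rapid mixing, and it uses one fixed interaction that may be arbitrarily close to the threshold. We know of no earlier hardness result for either problem in that setting.

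## 2 Running a Sampler with a Rapidly Mixing Markov Random Field

Fix $\Delta\ge3$ and an antiferromagnetic system that is non-unique at $\Delta$. All constants, including the degrees of polynomials, may depend on them.

A *port* is an ordered pair of vertices of degree at most $\Delta-1$. Distinct ports are disjoint. For a port value $x=(x^0,x^1)\in\{0,1\}^2$ put

$$\bar x=(x^1,x^0),\qquad \chi(x)=x^0-x^1 .$$

We call $x\mapsto\bar x$ a *swap*. For a law $p$ on $\{0,1\}^2$, let $p^+=p$ and $p^-(x)=p(\bar x)$. The law is *$\rho$-good* if $p(x)\ge\rho$ for all $x$ and $\mathbb E_p\chi\ge\rho$.

Laws $p_1,\dots,p_m$ define a channel $K$ from one bit $y$ to $2m$ port values. The channel picks signs $a,a'$ uniformly subject to $aa'=(-1)^y$. It then outputs independent samples of $p_1^a,\dots,p_m^a,p_1^{a'},\dots,p_m^{a'}$. It acts on strings independently bit by bit. We write $C(U)$ for the output of a circuit $C$ on a uniform input.

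**Lemma 1.** *There are a constant $\rho>0$ and a deterministic algorithm with the following behavior. Its input is a size bound $s$, a circuit $C$ of size at most $s$ with $k\le s$ outputs, and $\delta\in(0,1/2)$. In time $\mathrm{poly}(s/\delta)$ it produces a graph $G$ of maximum degree $\Delta$, rational $\rho$-good laws $p_1,\dots,p_m$ with $m=O(\log(s/\delta))$, and disjoint lists $V_1,\dots,V_k$ of $2m$ ports each, such that:*

1. *the mixing time of $\mu_G$ is $\mathrm{poly}(s/\delta)$;*
2. *the marginal of $\mu_G$ on $V_1,\dots,V_k$ is within distance $\delta$ of $K(C(U))$;*
3. *$K$ depends only on $s$ and $\delta$, and its input bit can be recovered from its output with error probability at most $\delta/s$.*

The proof has two stages. We first represent the circuit by an Ising model with couplings of logarithmic strength. This model mixes because it can erase its computation from the end and start again, an idea related to Bennett's Brownian computers [18].

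We then replace each Ising spin by a graph with two phases. The phases must imitate a spin to inverse polynomial accuracy and still alternate in polynomial time. The two-phase gadgets of [4, 5] reach this accuracy at polynomial size, where they are bottlenecks for the dynamics. We use them only at constant size, and arrange them in a long strip of logarithmic width.

### 2.1 Relaxation times

For a distribution $\mu$ on a Boolean cube, let

$$\mathcal E_\mu(f)=\sum_{\sigma\sim\sigma'}\min\{\mu(\sigma),\mu(\sigma')\}\,(f(\sigma)-f(\sigma'))^2,$$

where the sum is over the edges of the cube. Let $\tau(\mu)$ be the least number such that $\mathrm{Var}_\mu f\le\tau(\mu)\,\mathcal E_\mu(f)$ for all $f$.

On $n$ vertices the Glauber dynamics has spectral gap at least $1/(2n\tau(\mu_G))$. Every feasible configuration has probability $e^{-O(n)}$, so the mixing time is $O(n^2\tau(\mu_G))$.

We need three standard tools. The third adapts the cutwidth bound of [19].

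**Lemma 2.**

*(a) The value of $\tau$ for a product is at most the largest value for a factor. Taking a marginal does not increase $\tau$. If $\nu/B\le\mu\le B\nu$, then $\tau(\mu)\le B^2\tau(\nu)$.*

*(b) Let $\mu(x,y)$ be a law on $N$ bits, with marginal $\mu_X$, such that $\tau(\mu(\cdot\mid x))\le\tau_1$ for every feasible $x$. Let $B\ge1$. Suppose that of any two neighbors $x,x'$ one, say $x'$, satisfies $\mu(x',y)\ge\mu(x,y)/B$ for all $y$. Then*

$$\tau(\mu)\le\tau_1+3B(N\tau_1+1)\,\tau(\mu_X).$$

*(c) Suppose the $N$ vertices of a graph $G$ of maximum degree $\Delta$ can be ordered so that at most $w$ edges leave each prefix, where $w\ge1$. Then $\mu_G$, under any feasible pinning of vertices, has $\tau\le N^2e^{O(w)}$.*

For $\mu_G$ the condition on $B$ in (b) always holds with $B=O(1)$: take $x'$ to be the neighbor with fewer ones.

*Proof.* (a) These statements follow from tensorization of variance and from the definition.

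(b) Let $g(x)$ and $v(x)$ be the conditional mean and variance of $f$. Then $\mathrm{Var}f=\mathbb Ev+\mathrm{Var}\,g$ and $\mathbb Ev\le\tau_1\mathcal E_\mu(f)$.

For $x\sim x'$ put $m(y)=\min\{\mu(x,y),\mu(x',y)\}$. By hypothesis, $\sum_ym(y)\ge\min\{\mu_X(x),\mu_X(x')\}/B$. Split $g(x)-g(x')$ into three differences, passing through $f(x,y)$ and $f(x',y)$. Squaring and summing against $m(y)$ gives

$$\sum_ym(y)(g(x)-g(x'))^2\le3\Big[\mu_X(x)v(x)+\mu_X(x')v(x')+\sum_ym(y)(f(x,y)-f(x',y))^2\Big].$$

Summing over $x\sim x'$ yields $\mathcal E_{\mu_X}(g)\le3B(N\,\mathbb Ev+\mathcal E_\mu(f))$, and the bound follows.

(c) Let $Z_i$ be the set of unpinned endpoints of edges leaving the first $i$ vertices. Let $Y_i$ be $Z_{i-1}\cup Z_i$, together with vertex $i$ if it is unpinned.

Given feasible $\sigma,\sigma'$, let $\eta_i$ agree with $\sigma'$ on the first $i$ vertices and with $\sigma$ elsewhere, except that it is $0$ on $Z_i$. Move from $\eta_{i-1}$ to $\eta_i$ by setting $Y_i$ to zero and then inserting the required ones. This is a feasible path from $\sigma$ to $\sigma'$ of length $O(Nw)$.

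Let $\eta$ be the state of stage $i$ in which $Y_i$ is zero. Let $\tilde\eta$ be the same state with the roles of $\sigma$ and $\sigma'$ exchanged. Zeroing $Y_i$ in $\sigma$ and $\sigma'$ gives two states whose probabilities multiply to exactly $\mu(\eta)\mu(\tilde\eta)$. Feasible states that differ in $O(w)$ places have probabilities within a factor $e^{O(w)}$. Hence

$$\mu(\sigma)\mu(\sigma')\le e^{O(w)}\mu(\eta)\mu(\tilde\eta).$$

A step of the path and its stage determine $\eta$. The pair $(\sigma,\sigma')$ is then determined by $\tilde\eta$ and $2|Y_i|$ further bits. So the pairs that use a given step have total probability at most $Ne^{O(w)}$ times that of either endpoint of the step. Cauchy–Schwarz along the paths finishes the proof. □

### 2.2 From circuits to Ising models

**Lemma 3.** *Given $C,s,\delta$, one can construct in polynomial time a law $\pi(a)\propto\exp(\sum J_{uv}a_ua_v)$ on $O(s)$ signs, with bounded degree, $|J_{uv}|=O(\log(s/\delta))$ and $\tau(\pi)=\mathrm{poly}(s/\delta)$. It has $k$ disjoint output pairs of spins. Their joint law is within $O(\delta)$ of the following: draw $y=C(U)$, then choose the pairs independently, the $j$th uniformly with product $(-1)^{y_j}$.*

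*Proof.* After increasing $s$ by a constant factor, we may assume that $C$ has $s$ gates in topological order, inputs included, with fan-in and fan-out at most two and distinct output gates.

*An erasable computation.* Put $\varepsilon=\delta/(4s)$ and $e_0=1$. Generate bits $z=(e_1,v_1,\dots,e_s,v_s)$ in order.

- The intended value of the flag $e_j$ is $e_{j-1}$.
- If $e_j=0$, the intended value of $v_j$ is $0$.
- If $e_j=1$, the intended value of $v_j$ is gate $j$ applied to the earlier bits $v_i$. For an input gate it is a fresh random bit.

Each bit independently deviates from its intended value with probability $\varepsilon$. Call the resulting law $P$. Its output bits are within $\delta$ of $C(U)$. It is a product of $2s$ factors with values in $[\varepsilon,1]$. Each factor involves at most four bits, and each bit occurs in $O(1)$ factors.

Continuing any prefix with zeros requires at most two deviations, since all intended values are zero after a zero flag. Thus

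$$P(z_1,\dots,z_i,0,\dots,0)\ge\tfrac12\varepsilon^2P(z_1,\dots,z_i).$$

Join each $z$ to the zero string by erasing its bits from last to first. A step that erases position $i$ is used only by strings with one given prefix $z_1,\dots,z_i$. Their total probability is at most $2/\varepsilon^2$ times that of either endpoint of the step. Therefore

$$\mathrm{Var}_Pf\le\mathbb E(f(z)-f(0))^2\le(4s/\varepsilon^2)\,\mathcal E_P(f).$$

*Making the factors even.* Replace each bit $z_i$ by a uniform pair of signs with $a_ia_i'=(-1)^{z_i}$. The vector $a'$ is uniform, and given $a'$ the vector $a$ is a relabeling of $z$. Lemma 2(b), with $B=\varepsilon^{-O(1)}$, shows that $\tau$ remains polynomial.

*Making the factors pairwise.* Each factor now involves at most eight spins, say $a_0,\dots,a_d$, and is unchanged when all of them are negated. So it is a function $F(x)$ of $x=(a_0a_1,\dots,a_0a_d)$.

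For each $u\in\{\pm1\}^d$ define $t_u$ by $e^{2t_u}=2F(u)/\varepsilon-1$. Add a new spin $h_u$ with weight

$$\exp\Big((h_u+a_0)\big(t_ua_0+M\textstyle\sum_{i=1}^d(u_ia_i-a_0)\big)\Big),$$

and delete $F$. One hidden unit per pattern is a familiar device; see [20]. Up to a constant, the exponent contains only pair interactions.

Summing out $h_u$ gives $1+\exp(2t_u-4M\,\mathrm{dist}(x,u))$, where dist is Hamming distance. The product over $u$ is

$$(2/\varepsilon)\,F(x)\,\big(1+O(e^{-4M}/\varepsilon)\big).$$

With $M=O(\log(s/\delta))$ large enough, the law of the old spins changes by a factor $1\pm O(\delta)$. Given the old spins, the new ones are independent, and a single bit has $\tau\le1$. Flipping an old spin changes the weight by a polynomial factor. Lemma 2(a,b) now bounds $\tau(\pi)$. □

### 2.3 A two-phase gadget of logarithmic width

The *star law* of $p_1,\dots,p_m$ is

$$S(x)=\tfrac12\prod_ip_i^+(x_i)+\tfrac12\prod_ip_i^-(x_i).$$

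It describes ports that are independent given one hidden sign. Non-uniqueness enters our proof only through the following result, due to Sly [4] and Sly and Sun [5] for the hard-core model. For $b,c>0$ see Cai et al. [21, Definitions 6–7 and Lemma 9].

**Theorem 4.** *There is a product law $q$ on $\{0,1\}^2$, with full support and $\mathbb E_q\chi>0$, for which the following holds. For all $m$ and $\eta>0$, some graph of maximum degree $\Delta$ has $m$ ports whose joint law is pointwise within a factor $1\pm\eta$ of the star law of $q,\dots,q$.*

**Links.** A *link of length $\ell$* between ports $x$ and $y$ consists of two new paths of $\ell$ edges, one from $x^0$ to $y^1$ and one from $x^1$ to $y^0$. Summing out the inner vertices gives the factor

$$F_\ell(x,y)=W_\ell(x^0,y^1)\,W_\ell(x^1,y^0),\qquad W_\ell=(WD)^{\ell-1}W,\quad D=\mathrm{diag}(1,\lambda).$$

A *reversed* link exchanges the two vertices of $y$ and has factor $F_\ell(x,\bar y)$. One checks directly that

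$$F_\ell(\bar x,\bar y)=F_\ell(x,y),\qquad F_\ell(x,y)-F_\ell(x,\bar y)=-\det(W_\ell)\,\chi(x)\chi(y).\tag{1}$$

Since $\det W<0$, the mean of $F_1$ under $q^a\otimes q^{a'}$ is proportional to $1$ when $a=a'$ and to a constant $\zeta\in(0,1)$ when $a\ne a'$.

**Exact symmetry.** We may assume that the port law in Theorem 4 is exactly invariant under swapping all ports at once.

To arrange this, take two copies of a gadget with $m+r$ ports. Join each of the last $r$ ports to its own copy by a reversed link of length one. For $i\le m$, let the new $i$th port consist of the first vertex of port $i$ in each copy. Exchanging the copies is an automorphism that swaps all the new ports.

Under the ideal star laws, opposite hidden signs give the new ports exactly the star law of $q,\dots,q$, and equal signs have relative weight $\zeta^r$. Taking $r$ large and the original error small gives any desired accuracy.

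**Lemma 4.** *There is a constant $\rho>0$ for which the following holds. Given $m\ge3$ and $\delta\in(0,1/2)$, one can construct in time $\mathrm{poly}(2^m/\delta)$ a graph of maximum degree $\Delta$ with $m$ ports, and rational $\rho$-good laws $p_1,\dots,p_m$, such that:*

1. *the port law is pointwise within a factor $1\pm\delta$ of the star law of $p_1,\dots,p_m$;*
2. *the vertices can be ordered so that $O(m+\log(1/\delta))$ edges leave each prefix.*

*Proof.* Choose a large constant $t$ and then a small constant $\eta$. A *block* is a fixed symmetric gadget with $4t+1$ ports and error $\eta$.

Let $w$ be a sufficiently large constant multiple of $m+\log(1/\delta)$. Place blocks on a grid with $w$ rows and $L=O(mw^22^w)$ columns, and join adjacent blocks by $t$ links of length one. Ordering by columns gives property 2.

The $m$ ports of the strip are spare ports of $m$ blocks, numbered from left to right. Between each two consecutive ports we designate $w2^w$ *test columns*. These are at distance at least $w$ from one another and at least $2w$ from the ports.

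*Step 1: signs and marks.* Let $S$ be the star law of $q,\dots,q$. The port law of a block can be written as

$$(1-3\eta)\,S(x)\,(1+r(x)),\qquad \kappa\le r(x)\le2\kappa,\qquad\kappa=\frac{2\eta}{1-3\eta}.$$

The function $r$ is invariant under swapping all ports. Expanding $S$ and $1+r$ gives each block $v$ a sign $a_v$, and selects a set $M$ of *marked* blocks. The joint weight of signs, marks and port values is

$$\prod_v\prod_iq^{a_v}(x_{v,i})\ \prod_{v\in M}r(x_v)\ \prod_{\text{links}}F_1 .\tag{2}$$

Its marginal on port values is the true one. To *flip* a block is to negate its sign and swap its ports. Flipping all blocks preserves (2).

Let $\mathrm{wt}(a,M)$ be the sum of (2) over port values. For $v\notin M$,

$$\mathrm{wt}(a,M\cup\{v\})\le2\kappa\,\mathrm{wt}(a,M).\tag{3}$$

*Step 2: contours.* Call two grid edges adjacent if they lie on a common unit square. A *contour* is a connected component of the set of edges whose endpoints have different signs. A contour meets each unit square in an even number of edges, so it is an edge cut of the grid. Each edge is adjacent to at most six others, so at most $17^\ell$ possible contours of size $\ell$ contain a given edge.

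Let $\gamma$ be a contour of $a$, and let $a^\gamma$ be obtained by negating the signs on one side of it. We claim that

$$\mathrm{wt}(a,M)\le z^{|\gamma|}\,\mathrm{wt}(a^\gamma,M),\qquad z=4\zeta^t.\tag{4}$$

Replace $r$ by $\kappa$ at the marked endpoints of edges of $\gamma$. This lowers each of the two weights by a factor between $1$ and $4^{|\gamma|}$. The ports on links across $\gamma$ can now be summed out, link by link. They contribute $\zeta^{t|\gamma|}$ times as much for $a$ as for $a^\gamma$. What remains is a product of one flip-invariant factor for each side. This proves (4).

Choose $t$ so large that $17z\le2^{-10}$. Call a contour *long* if it has at least $w/2$ edges, and *short* otherwise. By (4),

$$\Pr[\text{some contour is long}]\le2wL\sum_{\ell\ge w/2}(17z)^\ell\le2^{-w}.\tag{5}$$

A short contour $\gamma$ lies in a rectangle with at most $|\gamma|+1<w$ rows and columns. The rest of the grid is connected, so it lies on one side of $\gamma$. Call the other side the *interior* of $\gamma$.

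Let $\varphi_v$ be $a_v$, negated once for each short contour whose interior contains $v$. It is determined by the signs within $w$ columns of $v$. If no contour is long, then $\varphi_v$ is the same for all $v$.

Suppose the $i$th port of the strip lies in block $v$ and has value $x_i$. Put $\xi_i=x_i$ if $\varphi_v=1$, and $\xi_i=\bar x_i$ otherwise. This variable is invariant under the global flip. Let $p_i$ be its law.

Given any $(a,M)$ in which $v$ is unmarked and lies in no interior, $\xi_i$ has law $q$. By (3) and (4), the remaining cases have probability at most

$$2\kappa+\sum_{\ell\ge1}O(\ell^2)(17z)^\ell .$$

This is as small as we wish when $t$ is large and $\eta$ is small. So every $p_i$ is $2\rho$-good for a constant $\rho>0$.

*Step 3: hinges are frequent.* Call a column a *hinge* if its blocks are unmarked and all have the same sign.

Fix a test column. In a configuration $(a,M)$ without long contours, unmark this column and negate the interior of every contour that contains one of its vertical edges. The column becomes a hinge. No contour is created, and no other test column gains or loses the status of a hinge.

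By (3) and (4), the preimages of a configuration under this map have total weight at most

$$\Big((1+2\kappa)\exp\sum_{\ell\ge1}(17z)^\ell\Big)^w\le2^{w/2}$$

times its own weight.

Now take two independent copies $\omega,\omega'$ of (2), and consider the test columns between two consecutive ports. Let $N_j$ be the event that neither copy has a long contour and none of the first $j$ test columns is a hinge in both.

Applying the map at the $j$th test column to both copies sends $N_{j-1}$ into $N_{j-1}\setminus N_j$. Hence $\Pr[N_j]\le(1-2^{-w})\Pr[N_{j-1}]$. Together with (5), this shows that the copies have a common hinge among these columns except with probability

$$e^{-w}+2\cdot2^{-w}\le3\cdot2^{-w}.$$

*Step 4: hinges give independence.* At a hinge, the weight (2) splits into a left factor and a right factor that share only the sign of the hinge. The right factor involves the later columns and the right-facing ports of the hinge. Each factor is flip-invariant.

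At the first test column that is a common hinge, exchange the right parts of $\omega$ and $\omega'$, flipping both parts if the two hinge signs differ. This is a weight-preserving involution on the pairs that have such a hinge.

Let $f$ and $g$ be $[0,1]$-valued functions of the $\xi_i$ to the left and to the right of these test columns, respectively. The involution carries $f(\omega)g(\omega)$ to $f(\omega)g(\omega')$. So $|\mathbb Efg-\mathbb Ef\,\mathbb Eg|\le3\cdot2^{-w}$. By induction, for all $u$,

$$\Big|\Pr[\xi=u]-\prod_ip_i(u_i)\Big|\le3m2^{-w}.$$

Let $\varphi$ be the value of $\varphi_v$ at the first port. By the global flip symmetry, $\varphi$ is uniform and independent of $\xi$. Unless some contour is long, the port values are $\xi$ when $\varphi=1$ and $\bar\xi$ when $\varphi=-1$.

The port law therefore differs pointwise from the star law of $p_1,\dots,p_m$ by at most $(3m+1)2^{-w}$. The star law is at least $\rho^m$ everywhere, so our choice of $w$ makes the relative error at most $\delta/3$.

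*Step 5: computing the laws.* The law $p_i$ is determined by $(p_i^++p_i^-)/2$ and by $\rho_i=\mathbb E_{p_i}\chi$. Under the star law, the former is the marginal of port $i$. The correlations $c_{ij}=\mathbb E\chi(x_i)\chi(x_j)$ equal $\rho_i\rho_j$, so $\rho_i^2=c_{ij}c_{il}/c_{jl}$ for distinct $i,j,l$.

The true marginals and correlations can be computed exactly by dynamic programming along the columns, in time $L2^{O(w)}$. For our choice of $w$, they give rational approximations to the $p_i$ with relative error at most $\delta/(6m)$. We output these approximations. □

### 2.4 Assembling the model

*Proof (of Lemma 1).* Let $\pi$ be the Ising model of Lemma 3, and let $m$ be a large constant multiple of $\log(s/\delta)$. Replace each spin of $\pi$ by a copy of the strip from Lemma 4, with $2m$ ports and error $\delta/s$. The first $m$ ports of each strip stay free, and the others are available for links. Let $V_j$ list the free ports of the two strips of the $j$th output pair.

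*Couplings.* Average a link of length $\ell\ge2$ over $p^a\otimes p'^{\,a'}$, where $p$ and $p'$ are $\rho$-good. By (1), the result is proportional to $\exp(Jaa')$, where

$$\tanh J=\frac{-\det(W_\ell)\;\mathbb E_p\chi\;\mathbb E_{p'}\chi}{\mathbb E_{p\otimes p'}[F_\ell(x,y)+F_\ell(x,\bar y)]}.$$

The matrix $WD$ has positive trace and negative determinant. Its eigenvalues are therefore $\Lambda$ and $-\vartheta\Lambda$ for some $\Lambda>0$ and $0<\vartheta<1$. For $\ell\ge2$, all entries of $W_\ell$ are positive and of order $\Lambda^\ell$. It follows that

$$c_1\vartheta^\ell\le|J|\le c_2\vartheta^\ell$$

for positive constants $c_1,c_2$. Reversing the link negates $J$.

To realize a coupling $J_{uv}$, add links between unused ports of the two strips, one at a time. If the remaining discrepancy is $R$, use the least $\ell\ge2$ with $c_2\vartheta^\ell\le|R|$, and give the link the sign of $R$. This reduces $|R|$ by $\Omega(\min\{|R|,1\})$.

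After $O(\log(s/\delta))$ links, each of length $O(\log(s/\delta))$, we have $|R|\le\delta/s$. Since $\pi$ has bounded degree, there are enough ports. This defines $G$.

*The distribution.* Let $\mu^*$ be the law of strip signs $a$ and port values $x$ given by

$$\mu^*(a,x)\ \propto\ \prod_v\prod_ip_i^{a_v}(x_{v,i})\prod_{\text{links}}F .$$

By Lemma 4, its $x$-marginal is pointwise within a factor $e^{O(\delta)}$ of the port marginal of $\mu_G$. By the choice of links, its $a$-marginal is within a factor $e^{O(\delta)}$ of $\pi$. Given $a$, the free ports are independent with laws $p_i^{a_v}$. Lemma 3 now gives property 2 with error $O(\delta)$.

For property 3, estimate each of $a,a'$ by the sign of $\sum\chi$ over the corresponding $m$ ports. By Hoeffding's inequality the error probability is $e^{-\Omega(m)}\le\delta/s$.

*Mixing.* Given $a$, the law $\mu^*$ is a product over links and unused ports. Each factor lives on at most four bits and has probabilities bounded below by a constant. Negating one $a_v$ changes the weight by a factor $e^{O(m)}$, which is polynomial. By Lemma 2(a,b), $\tau(\mu^*)$ is polynomial. By Lemma 2(a), so is $\tau$ of the port marginal of $\mu_G$.

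Given the port values, $\mu_G$ is a product of pinned strips and pinned paths. Each has polynomial $\tau$ by Lemma 2(c). A last application of Lemma 2(b) shows that $\tau(\mu_G)$ is polynomial, which gives property 1.

Running the construction with $\delta$ reduced by a constant factor completes the proof. □

## 3 Completeness of MixDIST

We use the following facts from [13]. For constants $0<\beta<\alpha^2<1$ with $\alpha>0$, it is SZK-complete to decide whether two circuits have output distance at most $\beta$ or at least $\alpha$. Moreover, SZK is closed under complement.

*Proof (of Theorem 1).* For membership, run each Glauber dynamics for $O(T)$ steps from the all-zero configuration. This gives circuits that sample the two marginals to within $0.01$. Their distance is at most $0.36$ or at least $0.64$. Since $0.36<0.64^2$, MixDIST is in SZK.

For hardness, let $C_0,C_1$ have the same number of outputs and distance at most $0.1$ or at least $0.9$. Apply Lemma 1 to both, with a common size bound and $\delta=0.01$. The two graphs then use the same channel $K$. Add isolated vertices and relabel so that they have the same vertex set and the same lists $V_j$. Reveal these lists, and let $T$ be a polynomial bound on both mixing times.

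Applying $K$ cannot increase statistical distance. By property 3, it decreases the distance by at most $2\delta$. The revealed marginals therefore have distance at most $0.1+2\delta<1/3$ in the first case, and at least $0.9-4\delta>2/3$ in the second. □

Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$, the problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.

## 4 Hardness of MixSAMP

We would like to apply Lemma 1 to a pseudorandom generator. However, the size of the model grows with $1/\delta$, so a distinguisher can always afford enough samples to see the error. We reduce the error by taking a parity of several copies, in the spirit of Yao's XOR lemma [22]. The parity interaction must have no lower-order odd terms at all. We get this from the gadget of Cai, Fürer and Immerman [23]. A related parity gadget for Ising models with couplings of both signs appears in [11].

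**Lemma 5.** *For every even $r\ge4$ there is a graph that attaches to $r$ ports by one edge per port vertex, with the following properties. Its own vertices have degree at most 3. Summing them out gives a positive factor*

$$\Phi(x_1,\dots,x_r)=\Phi_0(x_1,\dots,x_r)+\alpha\prod_i\chi(x_i),\tag{6}$$

*where $\alpha\ne0$ and $\Phi_0$ is invariant under swapping any single port.*

*Proof.* A function on $\{0,1\}^2$ that changes sign under the swap is a multiple of $\chi$. So every function that is invariant under all even sets of swaps has the form (6), possibly with $\alpha=0$.

Join two gadgets of this form by a link of length one between a port of each, and sum out those two ports. By (1), the cross terms vanish and the coefficients $\alpha$ multiply, up to a nonzero constant. Passing a port through such a link also preserves the form and multiplies $\alpha$ by a nonzero constant. The final factor is positive because all gadget vertices may be set to $0$.

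It therefore suffices to find one gadget with three or four ports, with $\alpha\ne0$, maximum degree 3, and port vertices of degree 2.

*The generic case.* Take ports $y_1,y_2,y_3$. For each $u\in\{0,1\}^3$ of even weight, add a middle vertex adjacent to $y_1^{u_1},y_2^{u_2},y_3^{u_3}$. Even sets of swaps extend to automorphisms.

A middle vertex with $j$ neighbors of value $1$ contributes $g_j=b^{3-j}+\lambda c^j$. Comparing the assignment in which all ports equal $(1,0)$ with the one in which all equal $(0,1)$ gives

$$2\alpha=g_3g_1^3-g_0g_2^3=\lambda\,(bc-1)^3\,(b^3-\lambda^2c^3).\tag{7}$$

This is nonzero unless $b^3=\lambda^2c^3$. In particular it is nonzero for the hard-core model.

*The case $b^3=\lambda^2c^3$ with $b\ne c$.* In $\pm1$ variables, the system is an Ising model with coupling $J=\frac14\ln(bc)$. A vertex of degree $d$ has field

$$h_d=\tfrac12\ln\lambda+\tfrac d4\ln(c/b).$$

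Identity (7) says that $\alpha\ne0$ whenever the coupling and the field at the middle vertices are both nonzero. Here $h_3=0$ and $h_2\ne0$.

Subdivide each of the twelve edges once. Summing out a new vertex gives $2\cosh(h_2+J\sigma+J\sigma')$. This amounts to a nonzero coupling and a nonzero field at each end. So now $\alpha\ne0$.

*The case $b=c$ and $\lambda=1$.* This is the Ising model with no field. Use the same construction with four ports and eight middle vertices. The two products to compare are now proportional to $\cosh^2(4J)$ and $\cosh^8(2J)$. They differ because $\cosh^4(2J)-\cosh(4J)=\sinh^4(2J)$.

It remains to reduce the degrees. Split each middle vertex into two adjacent vertices, one serving ports 1 and 2 and the other serving ports 3 and 4. Give each $y_i^e$ two children, and divide its four edges between them according to $u_{i+1}$, with indices modulo 4. Even sets of swaps still extend to automorphisms.

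Replace every newly introduced edge by a path of length $\ell$. Such a path contributes a factor proportional to $1+\theta\sigma\sigma'$, where $\theta=\tanh^\ell J$. Up to a positive factor, $\alpha$ is a polynomial in $\theta$. It is nonzero at $\theta=1$, where we recover the unsplit gadget. So it is nonzero for some $\ell$. □

*Proof (of Theorem 2, hardness).* Suppose that auxiliary-input one-way functions exist. As in [2], the construction of [24] gives an auxiliary-input pseudorandom generator $\Gamma_a:\{0,1\}^k\to\{0,1\}^{2k}$, with $|a|\le k\le\mathrm{poly}(|a|)$. No randomized polynomial-time test distinguishes $\Gamma_a(U)$ from uniform with inverse polynomial advantage for all sufficiently long $a$. We build such a test from a polynomial-time algorithm $A$ for MixSAMP.

*One copy.* Let $C$ output a uniform bit $y_0$, followed by $\Gamma_a(U)$ if $y_0=0$ and by $2k$ uniform bits if $y_0=1$. Apply Lemma 1 with $\delta=1/k$. Let $V$ be the union of the lists for the last $2k$ outputs.

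Let $u,u'$ be the values of ports $1$ and $m+1$ in the list for $y_0$. Define a signed measure by

$$\nu(x)=\mathbb E\big[\chi(u)\chi(u')\,\mathbf 1\{\sigma_V=x\}\big].$$

Let $P_0$ and $P_1$ be the images under $K$ of $\Gamma_a(U)$ and of the uniform distribution. Put $\rho_1=\mathbb E_{p_1}\chi\ge\rho$. By property 2 of Lemma 1,

$$\|\nu-\nu_0\|_1\le2/k,\qquad\text{where }\ \nu_0=\tfrac12\rho_1^2(P_0-P_1).\tag{8}$$

By property 3, $\mathrm{sd}(P_0,P_1)=1-o(1)$. Hence $\|\nu\|_1=\Omega(1)$, while the total mass of $\nu$ is at most $2/k$ in absolute value.

*The two models.* Let $t\ge2$ be a constant, to be chosen below. Take $t$ disjoint copies of the graph, and attach the gadget of Lemma 5 to their $2t$ ports $u,u'$. Call the result $G_+$. Let $G_-$ be the same graph with one port attached in the opposite order. Reveal all copies of $V$, and call the two marginals $\mu_+$ and $\mu_-$.

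By (6), there is a measure $R$ such that

$$\mu_\pm=(R\pm\alpha\nu^{\otimes t})/Z_\pm .$$

Here $Z_\pm=\Theta_t(1)$ and $|Z_+-Z_-|=O_t(k^{-t})$. Consequently

$$\big\|\mu_+-\mu_--(2\alpha/Z_+)\,\nu^{\otimes t}\big\|_1=O_t(k^{-t}).\tag{9}$$

In particular, $\mathrm{sd}(\mu_+,\mu_-)=\Omega_t(1)$ for large $k$. Taking $O_t(1)$ disjoint copies of each model raises the distance above $1/3$.

The gadget has constant size, and it changes the law of the other vertices by a bounded factor. By Lemma 2, both models have size and mixing time $O_t(k^{d_0})$, with $d_0$ independent of $t$. We thus have a valid instance of MixSAMP. On it, $A$ takes time $O_t(k^d)$ with $d$ independent of $t$. Fix $t>d$.

*Breaking the generator.* Both $\mu_+$ and $\mu_-$ can be sampled in polynomial time with exponentially small error. A hybrid argument over the samples read by $A$ gives a randomized polynomial-time test whose acceptance probability $f$ satisfies

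$$\langle f,\mu_+-\mu_-\rangle=\Omega(k^{-d}).$$

By (9), $|\langle f,\nu^{\otimes t}\rangle|=\Omega(k^{-d})$. By (8), $\|(\nu-\nu_0)^{\otimes t}\|_1\le(2/k)^t$. Therefore

$$\big|\langle f,\ \nu^{\otimes t}-(\nu-\nu_0)^{\otimes t}\rangle\big|=\Omega(k^{-d}).\tag{10}$$

The measure in (10) is a signed sum of $2^t-1$ tensor products of copies of $\nu$ and $\nu_0$. Each product contains at least one $\nu_0$. Both $\nu$ and $\nu_0$ have the form $\mathbb E[B\,\mathbf 1\{X=x\}]$ for an efficiently samplable pair $(X,B)$ with $|B|\le1$.

Given a challenge $z\in\{0,1\}^{2k}$, choose one of the products at random. Put $K(z)$ in its first $\nu_0$ position, and fill the other positions with independent samples $(X,B)$. Run the test, and multiply its answer by the sign of the product and by all the weights $B$.

The result lies in $[-1,1]$ and can be rescaled to an acceptance probability. By (8) and (10), its expectations for pseudorandom and uniform $z$ differ by $\Omega(k^{-d})$ for all sufficiently long $a$. This contradicts pseudorandomness.

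The other direction of the theorem is proved in Appendix A. □

## A Converse theorems

The arguments in this appendix are standard. Write $\mu_i=\mu_{G_i|V}$.

*Proof (of Theorem 2, algorithm).* We use the following consequence of [25]; see also [6]. Suppose auxiliary-input one-way functions do not exist. Then every polynomial-time $f(a,x)$ has a randomized polynomial-time inverter $I$ such that, for all $a$ and uniform $x$, the pairs

$$\big(x,\ f(a,x)\big)\qquad\text{and}\qquad\big(I(a,f(a,x)),\ f(a,x)\big)$$

are within distance $0.01$.

Let $a$ be the instance of MixSAMP. Let $f(a,(i,r))$ use the coins $r$ and the Glauber dynamics to produce $N$ independent samples of $\mu_i$, with total error at most $0.001$. For a large constant $N$, the best guess of a uniform bit $i$ from this output errs with probability at most $0.01$.

A guess drawn from the posterior errs at most twice as often. So the first bit returned by $I$ errs with probability at most $0.03$ on average, and at most $0.06$ for each value of $i$. Applying $I$ to $N$ oracle samples solves MixSAMP. □

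*Proof (of Theorem 3).* In case 1, single-vertex marginals under any feasible pinning can be approximated to inverse polynomial accuracy in polynomial time [3, 7]. The same holds in case 2. There a pinning only deletes vertices, and the Glauber dynamics mixes in polynomial time even at $\lambda=\lambda_c(\Delta)$ [26].

Nonzero conditional marginals are bounded below by a constant. By the chain rule, we can therefore approximate $\mu_i(x)$ within any fixed relative error. Sampling then estimates

$$\mathrm{sd}(\mu_0,\mu_1)=\mathbb E_{x\sim\mu_0}\max\{0,\ 1-\mu_1(x)/\mu_0(x)\}$$

within a small additive constant, as in [8]. This solves MixDIST.

For MixSAMP, comparing the two approximate probabilities gives a test whose acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at least $1/4$. Estimate both, and compare them with the acceptance rate on oracle samples.

In case 3, let $R(\sigma)\in[0,\infty]$ be the ratio of the unnormalized weights of $\sigma$ in the two models. This ratio is computable exactly, and the event $\{\mu_0>\mu_1\}$ has the form $\{R>\theta\}$. Hence

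$$\mathrm{sd}(\mu_0,\mu_1)=\max_\theta\ \big(\mu_0[R>\theta]-\mu_1[R>\theta]\big).$$

A constant number of Glauber samples estimates both distribution functions of $R$ uniformly to within $0.01$, with probability at least $0.9$. This solves MixDIST. Comparing the two estimates with the empirical distribution of $R$ on oracle samples solves MixSAMP. □
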